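# Disjunctive Answer Set Solvers via Small Clausifications: Backtracking versus Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some answer set solvers propagate directly on the rules of a logic program, while others translate the program into clauses. Brochenin, Lierler, and Maratea modeled both kinds by one graph template and proved that DLV without backjumping has the same graph as a clausal solver. Their clausification is exponentially large. In this paper we ask whether a small one can take its place. For backtracking it can. We construct polynomial-size clausifications for DLV and GNT that preserve the candidates, the propagation, and the exact minimum number of backtracks, although the clausal solver may branch on every auxiliary atom. For learning, measured by the size of resolution refutations, it cannot. We give programs of length $O(n^3)$ whose exponential clausification needs refutations of size $2^{\Omega(n^{1/3})}$, whereas *every* CNF formula on which unit propagation detects the conflicts of their completion has a refutation of size polynomial in its own length. A polynomial-size clausification that preserves propagation is thus forced to speed up resolution exponentially. All results are unconditional.

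**Keywords:** Answer Set Programming, Abstract Solvers, Proof Complexity

## 1 Introduction

In answer set programming a search problem is written as a logic program whose stable models are the solutions (Gelfond and Lifschitz 1991). A solver for disjunctive programs has one layer that generates candidates and another that tests them. Solvers differ in how these layers reason. The system CMODELS translates its input into clauses and applies unit propagation. The systems DLV and GNT use propagators designed for rules.

Following Nieuwenhuis et al. (2006), Brochenin et al. (2016) describe these three solvers, without backjumping and learning, as instances of one graph template. Their Theorem 5 shows that the difference between rules and clauses can vanish entirely. The graph of DLV on a program $\Pi$ is *identical* to the graph of a clausal solver on $\mathit{cnfcomp}(\Pi)$, the completion of $\Pi$ converted to CNF by distributivity.

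That formula can be exponentially large, so practical systems introduce an atom for each rule body. This changes the solver, because branching on bodies can shorten the search exponentially (Anger et al. 2006; Gebser and Schaub 2013). One may therefore ask whether the exponential size in Theorem 5 is necessary. A small replacement would need auxiliary atoms that carry out the propagation of DLV and give the search no other advantage.

In this paper we show that the answer depends on whether the solver learns.

* **Without learning, polynomial size suffices.** Every set of propagators described by monotone circuits has a clausification, of size polynomial in the circuits, with the same propagation and *exactly* the same minimum search tree size (Theorem 1). This covers both layers of DLV and GNT, including the unfounded set propagation of GNT (Theorem 2 and Corollary 1).
* **With learning, exponential size is necessary if propagation is preserved.** We measure learning by resolution size and give programs $\Pi_n$ with $2n+1$ rules. If unit propagation on a formula $F$ refutes the negation of every clause of $\mathit{cnfcomp}(\Pi_n)$, then $F$ has a refutation of size polynomial in its length (Theorem 3). Yet $\mathit{cnfcomp}(\Pi_n)$ needs size $2^{\Omega(n^{1/3})}$ (Theorem 4). If $F$ may use polynomially many branchings for each clause, the upper bound becomes quasi-polynomial.

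The earlier separations that we know of show that particular auxiliary atoms help. Our first result gives auxiliary atoms that never help backtracking. The second shows that every small choice of auxiliary atoms that preserves propagation helps resolution.

Section 2 reviews the template. Section 3 presents the clausification and Section 4 the lower bound. Section 5 contains the proofs. Section 6 concludes and discusses related work.

## 2 Preliminaries

### 2.1 Programs, Completion, and Resolution

**Formulas.** The complement of a literal $l$ is $\overline l$. A clause is a set of literals, read as a disjunction. For a set $K$ of literals, $\overline K$ is the clause formed by their complements. For a clause $D$, $\overline D$ is the set of the complements of its literals. A set of literals is *consistent* if it has no complementary pair. It is *complete* if it mentions every atom under consideration, and an atom that it does not mention is *unassigned*. By $K_{|X}$ we denote the restriction of $K$ to a set $X$ of atoms, and $[n]=\{1,\dots,n\}$.

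**Programs.** A program is a finite set of rules $A\leftarrow B$, where $A$ is a disjunction of atoms and $B$ is a set of literals, with $\mathit{not}\ b$ read as $\neg b$. It is *non-disjunctive* if every head has at most one atom. The clause of a rule is $A\vee\overline B$, and a CNF formula is treated as a program with the given clauses. We assume that every rule mentions an atom; an empty rule can be replaced by $\leftarrow b$ and $\leftarrow\mathit{not}\ b$. The *length* $\|\Pi\|$ is the number of occurrences of atoms in $\Pi$.

A rule $A\vee a\leftarrow B$ *supports* $a$ with respect to $L$ if $L\cap(\overline B\cup A)=\emptyset$. Classical, supported, and stable models are defined as usual and are viewed as complete consistent sets of literals. These are the three *types* of models.

The formula $\mathit{cnfcomp}(\Pi)$ consists of the clauses of the rules and, for each atom $a$, the clauses obtained by distributivity from

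$$\neg a\vee\bigvee_{A\vee a\leftarrow B\,\in\,\Pi}(B\wedge\overline A).$$

**Resolution.** A derivation from $F$ starts with clauses of $F$ and infers $D\vee D'$ from $D\vee y$ and $D'\vee\neg y$. We also allow axioms $y\vee\neg y$ and weakening, which do not shorten refutations. By $\mathit{res}(F)$ we denote the least number of clauses in a derivation of the empty clause $\bot$.

### 2.2 The Two-Layer Template

The notions in the next two paragraphs are those of Brochenin et al. (2016).

**Propagator conditions.** A *p-condition* maps a program $\Pi$ and a set $L$ of literals to a set of literals. The following four return only literals outside $L$.

* *UnitPropagate* returns $l$ if some rule has the clause $D\vee l$ with $\overline D\subseteq L$.
* *AllRulesCancelled* returns $\neg a$ if no rule supports $a$ with respect to $L$.
* *BackchainTrue* returns the literals of $B\cup\overline A$ for a rule $A\vee a\leftarrow B$ if $a\in L$ and no other rule supports $a$.
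* *Unfounded*, which we need only for non-disjunctive programs, returns $\neg a$ if $L$ is consistent and $a$ belongs to a set $U$ of atoms such that each rule $b\leftarrow B$ with $b\in U$ has $L\cap\overline B\ne\emptyset$ or $U\cap B\neq\emptyset$.

The sets $\mathit{up}$, $\mathit{sd}$, and $\mathit{sm}$ consist of the first one, the first three, and all four of these. For a set $\mathcal P$ of p-conditions, $\mathcal P(\Pi,L)$ is the union of their values. We call $L$ *closed* if it is consistent and $\mathcal P(\Pi,L)=\emptyset$. For a type $w$, the set $\mathcal P$ is *$w$-enforcing* if every $w$-model containing $L$ contains $\mathcal P(\Pi,L)$, and the complete closed sets are exactly the $w$-models. The sets $\mathit{up}$, $\mathit{sd}$, and $\mathit{sm}$ enforce classical, supported, and stable models, respectively (their Theorem 2).

**Graphs.** A *generating function* maps $\Pi$ to a program $g(\Pi)$ that contains all atoms of $\Pi$. A *witness function* maps $\Pi$ and a consistent set $M$ that assigns these atoms to a non-disjunctive program $t(\Pi,M)$. The graph $STT^{\mathcal P_{\mathcal L},g}_{\mathcal P_{\mathcal R},t}(\Pi)$ describes a search with two strings of literals, both initially empty. The left layer starts and works on a string $L$, using $\mathcal P_{\mathcal L}$ and $g(\Pi)$. The right layer works on a string $R$, using $\mathcal P_{\mathcal R}$ and $t(\Pi,L)$. Each layer has the following rules.

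* *Propagate* appends a literal returned by the p-conditions.
* *Decide* appends an unassigned literal, marked as a decision, to a consistent string.
* *Backtrack* cuts an inconsistent string at its last decision and replaces that decision by its unmarked complement.
* *Conclude* applies to an inconsistent string without decisions. It leads to $\mathit{Failstate}$ on the left and to $Ok(L)$ on the right.

When no left rule applies, control passes to the right layer. When no right rule applies, $R$ is erased and the left layer backtracks, or the search ends in $\mathit{Failstate}$ if $L$ has no decision.

Let $\mathcal P$ be $w_1$-enforcing. The pair $(\mathcal P,g)$ is *approximating* with respect to $w$ if the $w_1$-models of $g(\Pi)$, restricted to $\mathit{atoms}(\Pi)$, are $w$-models of $\Pi$ and include all its stable models. The pair $(\mathcal P,t)$ is *ensuring* with respect to $w$ if a $w$-model $M_{|\mathit{atoms}(\Pi)}$ is stable exactly when $t(\Pi,M)$ has no $w_1$-model. Two such pairs give a correct solver (their Theorem 4).

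The solver CMODELS uses $\mathit{up}$ in both layers. The solver DLV uses $\mathit{sd}$ with the identity function $\mathit{id}$ on the left, and $\mathit{up}$ on the right. The solver GNT uses $\mathit{sm}$ on non-disjunctive programs in both layers. The generating and witness functions of all three are computable in polynomial time.

**The cost of search.** For a graph $G$ of the template, let $\mathit{bt}(G)$ be the least number of backtracking edges on a path from the initial state to a terminal state. Backtracks in both layers count, including those caused by a failed test.

It is convenient to view the search of one layer as a tree. A *search tree* for $(\mathcal P,\Pi)$ from $L$ is a finite binary tree whose nodes have an entry set and an exit set, subject to the following conditions.

1. The entry set of the root is $L$.
2. Each exit set results from the entry set by zero or more propagation steps, each applied to a consistent set.
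3. The exit set $N$ of an inner node is consistent. Its children have entry sets $N\cup\{y\}$ and $N\cup\{\neg y\}$ for an atom $y$ unassigned in $N$.
4. The exit set of a leaf is inconsistent or complete.

The tree is *refuting* if all its leaves are inconsistent. Its *size* is the number of inner nodes, and $\tau(\mathcal P,\Pi,L)$ is the least size of a search tree from $L$.

## 3 Clausification without Learning

Literal identity of graphs cannot be achieved by a small formula. Identical graphs have the same atoms and the same candidates, so the formula would be equivalent to the completion. Consider the rule $\leftarrow\mathit{not}\ a$ together with $a\leftarrow y_i,z_i$ and $y_i\leftarrow y_i$ and $z_i\leftarrow z_i$ for $i\in[n]$. The completion is equivalent to $a\wedge\bigvee_i(y_i\wedge z_i)$, which needs $2^n$ clauses. We therefore allow auxiliary atoms, and preserve the candidates, the propagation, and the cost of search.

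### 3.1 A Single Layer

Fix a program $\Pi$ with a set $X$ of $n\geq1$ atoms. A *monotone circuit* is a sequence of gates of the forms $u\wedge u'$, $u\vee u'$, $\top$, and $\bot$, where $u$ and $u'$ are literals over $X$ or earlier gates. Its last gate $o$ is the output. The circuit is evaluated on a set $L$ by making exactly the literals in $L$ true.

We assign *premises* to gates. The gate $u\wedge u'$ has the premise $\{u,u'\}$. The gate $u\vee u'$ has the premises $\{u\}$ and $\{u'\}$. The gate $\top$ has the premise $\emptyset$, and $\bot$ has none. A gate is true exactly when all members of one of its premises are true.

**Definition 1.** A *circuit description* of $\mathcal P$ on $\Pi$ consists of a monotone circuit $C_l$ for each literal $l$ over $X$, such that $\mathcal P(\Pi,L)=\{l\notin L\mid C_l(L)=1\}$ for all consistent $L$.

**The formula.** Given a circuit description, take a new atom $f$ and a circuit $C_f$ for $\bigwedge_{x\in X}(x\vee\neg x)$. Thus $C_f(L)=1$ exactly when $L$ is complete. A *target* is a literal over $X$ or the atom $f$.

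For each target $l$, level $i\in[n+1]$, literal $c$ over $X$, and gate $v$ of $C_l$, we introduce an atom $p(l,i,c,v)$. With $l$ fixed, define for each literal $d$ over $X$ the *blocks*

$$\langle d\rangle_{n+1}=d,\qquad \langle d\rangle_i=d\wedge p(l,i+1,d,o)\quad(0\le i\le n).$$

Each premise $S$ of $v$ gives the atom $p(l,i,c,v)$ a *body*

$$\langle c\rangle_i\ \wedge\bigwedge_{\text{literals }d\in S}\langle d\rangle_i\ \wedge\bigwedge_{\text{gates }u\in S}p(l,i,c,u).$$

**Definition 2.** The formula $\Phi$ consists of the following clauses.

* **(F1)** $\beta\rightarrow p$, for each atom $p=p(l,i,c,v)$ and each body $\beta$ of $p$.
* **(F2)** $\langle c\rangle_0\rightarrow l$, for each target $l$ and each literal $c$ over $X$.
* **(F3)** The unit clause $l$, for each target with $C_l(\emptyset)=1$.
* **(F4)** For each atom $p=p(l,i,c,v)$, the clauses obtained by distributivity from $f\wedge p\rightarrow\bigvee\{\beta\mid\beta\text{ is a body of }p\}$.

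**Informal account.** The formula evaluates each circuit on levels $n+1,n,\dots,1$ and keeps a separate copy for every literal $c$. A literal enters a level only if its own copy was true on the level above. If the circuit is true, all assigned literals pass all levels and the target follows.

Suppose that the circuit is still false and the solver branches on an auxiliary atom. An adversary answers as if the $i$-th assigned literal had passed all levels above $i$ and dropped out on level $i$. Exactly the first $i$ literals are present on that level, and the circuit is false on them, whatever is assigned later. The adversary can therefore answer each question after at most one branching on $X$. The clauses (F4) take effect only once $f$ holds. They prevent a candidate from being generated more than once.

**Theorem 1.** *Let $\mathcal P$ have a circuit description on $\Pi$ with $\gamma$ gates in total. Then $\|\Phi\|=O(n^2\gamma)$, and the following hold for every consistent set $L$ of literals over $X$.*

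*(a) Restriction to $X$ is a bijection from the classical models of $\Phi$ to the complete closed sets of $(\mathcal P,\Pi)$.*

*(b) Unit propagation on $\Phi$ reaches an inconsistent set from $L$ if and only if $\mathcal P$ does on $\Pi$. If neither does, they derive the same literals over $X$.*

*(c) $\tau(\mathit{up},\Phi,L)=\tau(\mathcal P,\Pi,L)$.*

The search trees on the left of (c) may branch on any atom of $\Phi$.

### 3.2 Application to the Template

**Theorem 2.** *Let $\mathcal P_{\mathcal L}$ and $\mathcal P_{\mathcal R}$ be enforcing for some types, $g$ a generating function, and $t$ a witness function. Suppose that circuit descriptions of $\mathcal P_{\mathcal L}$ on $g(\Pi)$ and of $\mathcal P_{\mathcal R}$ on $t(\Pi,M)$ are computable in polynomial time from $\Pi$ and from $(\Pi,M)$, respectively. Then there are polynomial-time functions $\hat g$ and $\hat t$, whose values are CNF formulas, such that for every program $\Pi$*

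$$\mathit{bt}\big(STT^{\mathit{up},\hat g}_{\mathit{up},\hat t}(\Pi)\big)=\mathit{bt}\big(STT^{\mathcal P_{\mathcal L},g}_{\mathcal P_{\mathcal R},t}(\Pi)\big).$$

*If $(\mathcal P_{\mathcal L},g)$ is approximating with respect to a type, so is $(\mathit{up},\hat g)$. If $(\mathcal P_{\mathcal R},t)$ is ensuring with respect to a type, so is $(\mathit{up},\hat t)$.*

The second part of the next statement is the polynomial-size counterpart of Theorem 5 of Brochenin et al.

**Corollary 1.** *(i) Theorem 2 applies to every combination of the generate and test layers of CMODELS, DLV, and GNT.*

*(ii) There is a polynomial-time clausification $\hat g$ with $\|\hat g(\Pi)\|=O(|\mathit{atoms}(\Pi)|^3\,\|\Pi\|^2)$ such that*

$$\mathit{bt}\big(STT^{\mathit{up},\hat g}_{\mathcal P,t}(\Pi)\big)=\mathit{bt}\big(STT^{\mathit{sd},\mathit{id}}_{\mathcal P,t}(\Pi)\big)$$

*for every program $\Pi$ and every ensuring pair $(\mathcal P,t)$ in which $t(\Pi,M)$ depends only on $\Pi$ and $M_{|\mathit{atoms}(\Pi)}$.*

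## 4 Clausification with Learning

Brochenin et al. leave the extension of their template to learning as future work. We use resolution size as the measure for such an extension. Clause learning produces resolution refutations, and with restarts and suitable decisions it simulates resolution polynomially (Pipatsrisawat and Darwiche 2011). Every step of $\mathit{sd}$ is a unit propagation on a clause of $\mathit{cnfcomp}(\Pi)$. So $\mathit{res}(\mathit{cnfcomp}(\Pi))$ measures a generate layer that propagates like DLV and learns from these reasons.

We ask whether a small formula can match this measure. We require only that it notice violated clauses of the completion.

**Definition 3.** A CNF formula $F$ *detects the conflicts of $\Pi$ with $b$ branchings* if it contains the atoms of $\Pi$ and, for each clause $D$ of $\mathit{cnfcomp}(\Pi)$, there is a refuting search tree of size at most $b$ for $(\mathit{up},F)$ from $\overline D$.

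The set $\mathit{sd}$ reaches an inconsistency from each such $\overline D$. Hence every clausification that preserves the propagation of DLV has this property with $b=0$. This includes the formula of Section 3. Some such requirement is needed, since otherwise a program without supported models could be mapped to an unrelated unsatisfiable formula.

**The programs.** Let $n\ge3$ and $m=n^2$. The program $\Pi_n$ consists of the rules

$$
\begin{array}{ll}
x_{i,1}\vee\dots\vee x_{i,m}\leftarrow & (i\in[n]),\\
a\leftarrow x_{i,1},\dots,x_{i,m} & (i\in[n]),\\
\leftarrow\mathit{not}\ a.
\end{array}
$$

We call $x_{i,1},\dots,x_{i,m}$ the atoms of *row* $i$. The program has length $O(n^3)$ and has no supported model, so its test layer is never reached. The formula $\mathit{cnfcomp}(\Pi_n)$ consists of the clauses

$$
\begin{array}{lll}
\text{(A1)} & a,\\
\text{(A2)} & x_{i,1}\vee\dots\vee x_{i,m} & (i\in[n]),\\
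\text{(A3)} & \neg x_{i,j}\vee\neg x_{i,j'} & (i\in[n],\ j\neq j'),\\
\text{(A4)} & a\vee\neg x_{i,1}\vee\dots\vee\neg x_{i,m} & (i\in[n]),\\
\text{(A5)} & \neg a\vee x_{1,\theta(1)}\vee\dots\vee x_{n,\theta(n)} & (\theta:[n]\to[m]).
\end{array}
$$

With an atom for each body the refutation is short, since (A3) makes every body false. The next theorem shows that no choice of auxiliary atoms avoids a short refutation. It makes no assumption on how $F$ is constructed or on what its atoms mean.

**Theorem 3.** *If $F$ detects the conflicts of $\Pi_n$ with $b$ branchings, then*

$$\mathit{res}(F)\le\|F\|^{O(\log(b+2))},$$

*with an absolute constant in the exponent.*

**Theorem 4.** $\mathit{res}(\mathit{cnfcomp}(\Pi_n))\geq2^{\Omega(n^{1/3})}$.

Comparing the logarithms of the two bounds gives the lower bound on clausifications.

**Corollary 2.** *Fix $\varepsilon>0$. Suppose that $F_n$ detects the conflicts of $\Pi_n$ with $b_n$ branchings and that $\mathit{res}(F_n)\ge\mathit{res}(\mathit{cnfcomp}(\Pi_n))^{\varepsilon}$. Then*

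$$\log\|F_n\|\cdot\log(b_n+2)=\Omega(n^{1/3}).$$

*In particular, $\|F_n\|\geq2^{\Omega(n^{1/3})}$ if $b_n=0$, and $\max(\|F_n\|,b_n)\geq2^{\Omega(n^{1/6})}$ in general.*

## 5 Proofs

### 5.1 Proof of Theorem 1

The first two lemmas show that $\Phi$ propagates enough.

**Lemma 1.** *Let $L$ be a consistent set of literals over $X$, and let $l$ be a target with $C_l(L)=1$. From any $K\supseteq L$, unit propagation on $\Phi$ leads to a set that contains $l$ or is inconsistent.*

*Proof.* If $L=\emptyset$, use (F3). Otherwise we claim that (F1) derives $p(l,i,c,v)$ for all levels $i$, all $c\in L$, and all gates $v$ true on $L$, unless an inconsistency arises first. Proceed from level $n+1$ downwards, and through the gates in order within a level. The blocks $\langle d\rangle_i$ with $d\in L$ are available because $o$ is true on $L$. A true gate has a premise whose members are true, so the corresponding body is available. This proves the claim. Now (F2), for any $c\in L$, derives $l$. ∎

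Let $M$ be complete and consistent over $X$. Extend it to $\hat M$ by making $f$ true and giving each atom $p(l,i,c,v)$ the value of the disjunction of its bodies, in the order just used.

**Lemma 2.** *From any $K\supseteq M$, unit propagation on $\Phi$ leads to a set that contains $\hat M$ or is inconsistent. If $M$ is closed, then $\hat M$ is the only model of $\Phi$ that extends $M$. Otherwise there is no such model.*

*Proof.* Lemma 1 derives $f$. Consider the remaining atoms $p$ in order. If a body of $p$ is true, (F1) derives $p$. Otherwise choose a false literal in each body. These literals form a clause of (F4) with $\neg f$ and $\neg p$, and that clause derives $\neg p$. Hence only $\hat M$ can be a model extending $M$.

By construction $\hat M$ satisfies (F1) and (F4). By induction on gates, $p(l,i,c,v)\in\hat M$ implies that $v$ is true on $M$. If $M$ is closed, then every target with $C_l(M)=1$ lies in $\hat M$, so (F2) and (F3) hold as well. If $M$ is not closed, Lemma 1 leads from $M$ to an inconsistent set. ∎

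We now define the adversary. A *history* is a sequence $H=c_1\dots c_r$ of literals over distinct atoms of $X$. We also view it as a set, and we write $H_i=\{c_k\mid k\le\min(i,r)\}$ and $H^*=H\cup\{\neg f\}$.

An atom $p(l,i,c,v)$ is *won* in $H$ if $c=c_k$ for some $k$ such that

$$k<i,\qquad\text{or}\qquad k=i\ \text{ and }\ v\text{ is true on }H_i.$$

It is *lost* in $H$ if it is won neither in $H$ nor in any extension of $H$. Both properties persist when $H$ is extended. If $c\in H$, then the atom is either won or lost.

Let $\sigma(H)$ consist of $H^*$ and, for each $p=p(l,i,c,v)$,

* the literal $p$, if $p$ is won or $l\in H^*$;
* the literal $\neg p$, if $\overline c\in H$, or if $p$ is lost and $\overline l\in H^*$.

The set $\sigma(H)$ lists the answers that the adversary may give. It grows when $H$ is extended, and its restriction to $X$ is $H$. It may contain both $p$ and $\neg p$.

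Call a literal $u$ *free* if $\overline u\notin\sigma(H)$, and *safe* if it is free and belongs to $\sigma(H)$. All members of $H^*$ are safe. Call $H$ *live* if it is closed and not complete. For live $H$, every target $l\notin H^*$ has $C_l(H)=0$.

**Lemma 3.** *Let $H$ be live. Every clause of $\Phi$ contains a safe literal or two distinct free literals. Consequently, unit propagation from a consistent subset of $\sigma(H)$ yields only consistent subsets of $\sigma(H)$.*

*Proof.* The clauses (F4) contain the safe literal $\neg f$. The literal of a clause (F3) lies in $H$ by monotonicity.

Consider a clause $\beta\rightarrow h$ from (F1) or (F2), with target $l$. Either $h=p(l,i,c,v)$, or $h=l$ and $i=0$. If $\overline d\in H$ for some block $\langle d\rangle_i$ of $\beta$, then $\overline d$ is a safe literal of the clause. Assume that there is no such block. In particular, $\overline c\notin H$.

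If $l\in H^*$, or if $h$ is a won atom, then $h$ is safe. Assume that neither holds. Then $C_l(H)=0$, and an atom $p(l,\cdot,\cdot,\cdot)$ belongs to $\sigma(H)$ only if it is won.

*Case 1: $i=n+1$.* Since $h$ is not won, $c\notin H$, so $c$ is unassigned. The atom $h$ is won in $Hc$ and is therefore not lost. Thus $\overline c$ and $h$ are free.

*Case 2: $i\le n$, and $d$ is unassigned for some block $\langle d\rangle_i$.* The atom $p(l,i+1,d,o)$ is not won. Thus $\overline d$ and $\neg p(l,i+1,d,o)$ are free.

*Case 3: $i\le n$, and $d\in H$ for all blocks $\langle d\rangle_i$.* We first find a lost atom $q$ in $\beta$.

Suppose that some block has $d=c_k$ with $k>i$. The gate $o$ is false on $H_{i+1}\subseteq H$, so $q=p(l,i+1,d,o)$ is lost.

Otherwise $d\in H_i$ for all blocks. Then $i\ge1$, and the clause comes from a premise $S$ of a gate $v$. Since $h$ is not won, $c=c_i$ and $v$ is false on $H_i$. Some member of $S$ is therefore false on $H_i$. All literals of $S$ lie in $H_i$, so this member is a gate $u$, and $q=p(l,i,c,u)$ is lost.

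In both situations $\neg q$ is free. If $\overline l\in H^*$, it is safe. If not, $h$ is a second free literal.

For the last claim, let $K\subseteq\sigma(H)$ be consistent, and let a clause $D\vee u$ have $\overline D\subseteq K$. No literal of $D$ is free, so $u$ must be safe. Hence $K\cup\{u\}$ is a consistent subset of $\sigma(H)$. ∎

**Lemma 4.** *Let $H$ be a history and $y$ an atom of $\Phi$ such that neither $y$ nor $\neg y$ is in $\sigma(H)$. There is a literal $z$ over $X$, unassigned in $H$, such that $y\in\sigma(Hz)$ and $\neg y\in\sigma(H\overline z)$.*

*Proof.* We have $y\neq f$. If $y\in X$, take $z=y$. Otherwise $y=p(l,i,c,v)$, where $y$ is not won, $l\notin H^*$, and $\overline c\notin H$.

If $y$ is lost, then also $\overline l\notin H^*$. So $l$ is an unassigned literal over $X$, and $z=l$ works.

If $y$ is not lost, then $c$ is unassigned, and $y$ is won in an extension of $H$ in which $c$ has a position $k$ with $|H|+1\le k\le i$. If $|H|+1<i$, then $y$ is won in $Hc$ by definition. Otherwise $k=|H|+1=i$, so the extension begins with $Hc$, and again $y$ is won in $Hc$. Since $\neg y\in\sigma(H\overline c)$, the literal $z=c$ works. ∎

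*Proof of Theorem 1.* We have $\gamma\geq2n$, so the circuits, including $C_f$, have $O(\gamma)$ gates. Each gate gives $2n(n+1)$ atoms. Each of these has at most two bodies, of at most six literals each. This gives the bound on $\|\Phi\|$.

*Statement (a)* follows from Lemma 2.

*Statement (b).* By Lemma 1, unit propagation reproduces every step of $\mathcal P$ or reaches an inconsistency. Suppose that $\mathcal P$ cannot reach an inconsistency from $L$. Then it reaches a closed set $L'$. If $L'$ is incomplete, order it as a history and apply Lemma 3. If $L'$ is complete, it extends to a model of $\Phi$ by Lemma 2. In both cases unit propagation from $L$ stays consistent and derives no literal over $X$ outside $L'$.

*Statement (c), inequality $\le$.* Follow a search tree for $(\mathcal P,\Pi)$, maintaining a superset of its current set. Reproduce its propagation steps by Lemma 1, and stop at any inconsistency. At an inner node, branch on the same atom, or follow the matching child if that atom is already assigned. At a complete leaf, finish by Lemma 2. No branching is added.

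*Statement (c), inequality $\ge$.* We prove the following by induction on the size of $T$.

> Let $H$ be a history, $K\subseteq\sigma(H)$ a consistent set, and $T$ a search tree for $(\mathit{up},\Phi)$ from $K$. Then $(\mathcal P,\Pi)$ has a search tree from $H$ that is no larger than $T$.

Apply $\mathcal P$ to $H$ until the result is inconsistent or closed. If it is inconsistent or complete, a single leaf suffices. Otherwise replace $H$ by the resulting live history, which keeps $K\subseteq\sigma(H)$.

By Lemma 3, the exit set of the root of $T$ is a consistent subset of $\sigma(H)$. It is incomplete because $H$ is. So the root branches on some atom $y$. If $y$ or $\neg y$ belongs to $\sigma(H)$, apply the induction hypothesis to $H$ and the corresponding child. Otherwise take $z$ from Lemma 4 and branch on its atom. Apply the hypothesis to $Hz$ and the child for $y$, and to $H\overline z$ and the child for $\neg y$. In both cases the resulting tree is no larger than $T$.

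To conclude, let $H$ be any ordering of $L$ and let $K=L$. ∎

### 5.2 Proofs of Theorem 2 and Corollary 1

Let $\mathcal P_{\mathcal L}$ be $w_1$-enforcing and $\mathcal P_{\mathcal R}$ be $w_2$-enforcing, and let $G=STT^{\mathcal P_{\mathcal L},g}_{\mathcal P_{\mathcal R},t}(\Pi)$. Call a $w_1$-model $M$ of $g(\Pi)$ *accepted* if $t(\Pi,M)$ has no $w_2$-model. We use Lemmas 4 and 6 of Brochenin et al. (2016): the graph $G$ is finite and acyclic, and a maximal path from the initial state ends in $\mathit{Failstate}$ if no model is accepted, and in $Ok(M)$ for an accepted $M$ otherwise.

**Lemma 5.** *If no model is accepted, then $\mathit{bt}(G)=\tau(\mathcal P_{\mathcal L},g(\Pi),\emptyset)$. Otherwise $\mathit{bt}(G)$ is the minimum of $\tau(\mathcal P_{\mathcal R},t(\Pi,M),\emptyset)$ over the accepted models $M$.*

*Proof.* On a path to $\mathit{Failstate}$, every left decision is reversed by exactly one backtrack, and a left string is abandoned only when it is inconsistent or complete. Ignoring propagation on inconsistent strings, the left edges therefore traverse a search tree depth first, with one backtrack for each inner node.

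Conversely, suppose that no model is accepted. Then any search tree for $(\mathcal P_{\mathcal L},g(\Pi))$ can be traversed with no further backtracks. A complete leaf that is not closed becomes inconsistent after one propagation step. At a complete closed leaf $M$, the right layer decides the literals of a $w_2$-model of $t(\Pi,M)$ and returns.

On a path to $Ok(M)$, the last visit to the right layer likewise traverses a search tree for $(\mathcal P_{\mathcal R},t(\Pi,M))$. Conversely, the left layer can reach any accepted $M$ by decisions alone. The right layer can then traverse any such tree, because none of its complete leaves is closed. ∎

*Proof of Theorem 2.* Let $\hat g(\Pi)$ be the formula $\Phi$ for $\mathcal P_{\mathcal L}$ on $g(\Pi)$. Let $\hat t(\Pi,M)$ be the formula $\Phi$ for $\mathcal P_{\mathcal R}$ on $t(\Pi,M_{|\mathit{atoms}(g(\Pi))})$. An empty program is mapped to the empty formula.

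By Theorem 1(a), restriction is a bijection from the classical models of $\hat g(\Pi)$ to the $w_1$-models of $g(\Pi)$. Also, a new witness is satisfiable exactly when the old one has a $w_2$-model. So the bijection preserves acceptance, and the approximating and ensuring properties carry over. The equality follows from Lemma 5 and Theorem 1(c). ∎

*Proof of Corollary 1.* That a rule $A\vee a\leftarrow B$ does not support $a$ is expressed by the disjunction of the literals in $\overline B\cup A$. For a fixed literal $l$, the definitions of *UnitPropagate* and *AllRulesCancelled* thus give monotone circuits of size $O(\|\Pi\|)$. The definition of *BackchainTrue* gives a disjunction of at most $\|\Pi\|$ such circuits.

For *Unfounded* on a non-disjunctive program, let $U_0=X$. Let $U_{k+1}$ contain the atoms $b$ such that each rule $b\leftarrow B$ has $L\cap\overline B\neq\emptyset$ or $U_k\cap B\ne\emptyset$. This sequence decreases to the greatest unfounded set within $n$ steps. Each step is computed by a monotone circuit of size $O(\|\Pi\|)$.

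In all cases we obtain, in polynomial time, a circuit description with $\gamma=O(n\|\Pi\|^2)$. This proves (i). For (ii), replace only the left layer in the proof of Theorem 2. By the assumption on $t$, corresponding candidates have the same witness. ∎

### 5.3 Proof of Theorem 3

Let $s=\|F\|$, so that $s>n^3$, and let $k=\lfloor\log_2(b+1)\rfloor+1$. Let $F'$ consist of $F$ and the clauses $y\vee\neg y$ for its atoms. Let $F''$ consist of $F'$ and (A1)–(A3). Fix an order of the literals in each clause.

It suffices to refute $F''$ in $s^{O(k)}$ steps. Indeed, (A1)–(A3) comprise at most $s^2$ clauses $D$, each with a refuting tree from $\overline D$ that has fewer than $2^{k+1}$ nodes. Working up from the leaves, we derive $\overline N$ from $F$ for every set $N$ in that tree, in $O(s)$ steps per node. At the root we obtain $D$.

There are too many clauses (A5) to treat in this way. We first put their trees into a narrow form, and then merge these forms.

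For a set $L$ of literals, the *$L$-refuted* sets form the least family of sets of at most $k+1$ literals that satisfies the following conditions.

* **(R1)** A set is $L$-refuted if it contains a complementary pair or the complement of a member of $L$.
* **(R2)** A superset of an $L$-refuted set is $L$-refuted.
* **(R3)** If $|K|\le k$, $E\in F'$, and $K\cup\{u\}$ is $L$-refuted for every $u\in E$, then $K$ is $L$-refuted.

**Lemma 6.** *If $(\mathit{up},F)$ has a refuting tree of size at most $b$ from $L$, then $\emptyset$ is $L$-refuted.*

*Proof.* Say that $K$ *forces* $N$ if $K\cup\{\overline u\}$ is $L$-refuted for all $u\in N$. We show the following by induction on the tree: if a refuting tree from $N$ has $e$ leaves, $K$ forces $N$, and $|K|+\lfloor\log_2e\rfloor+1\le k$, then $K$ is $L$-refuted.

Suppose that a propagation step at the root adds $u$ by a clause $E$. By (R1) and (R2), the set $K\cup\{\overline u,u'\}$ is $L$-refuted for every $u'\in E$. By (R3), so is $K\cup\{\overline u\}$. Hence $K$ forces the exit set of the root.

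If the root is a leaf, this set contains some $y$ and $\neg y$, and we apply (R3) to $y\vee\neg y$. Otherwise, let $u$ be the branching literal of a child with at most $e/2$ leaves. The set $K\cup\{u\}$ forces the entry set of this child, so it is $L$-refuted by induction. Then $K$ forces the entry set of the other child, and induction applies again.

Finally, $\emptyset$ forces $L$ by (R1). ∎

**Goals and small clauses.** A *goal* is a set of clauses of one of two forms. The first is $\{\overline K\}$ with $|K|\le k+1$. The second is

$$\Gamma(K,E,h)=\{\overline K\vee\overline{u_1},\ \dots,\ \overline K\vee\overline{u_h}\},$$

where $|K|\le k$, $E=u_1\vee\dots\vee u_e$ is in $F'$, and $0\le h\le e$. The number $\nu$ of goals is $s^{O(k)}$. Let $d$ be the least integer with $n^d>2\nu$.

A clause is *narrow* if it is the union of at most $k+1$ literals over $\mathit{atoms}(F)$ and at most $2d$ literals over the atoms $x_{i,j}$. It is *small* if it is the union of a narrow clause and a possibly empty final segment of a clause of $F''$. Since

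$$(2n^3+1)^{2d}\le n^{8d}\le(2n\nu)^8,$$

there are $s^{O(k)}$ small clauses.

Let $\Delta$ be the set of clauses derivable from $F''$ using only small clauses. A derivation need not repeat a clause, so it remains to show that $\bot\in\Delta$. Resolving away the literals of $E$ in order gives the following fact.

> $(\ast)$ If $D$ is narrow, $E\in F''$, and $D\vee\overline u\in\Delta$ for all $u\in E$, then $D\in\Delta$.

A *pattern* is a set of at most $2d$ atoms $x_{i,j}$ from distinct rows. A pattern $T$ *covers* a goal $\Gamma$ if $D\vee T\in\Delta$ for every $D\in\Gamma$. By weakening, a pattern that contains a cover is a cover.

**Lemma 7.** *A goal has at most $n^r$ inclusion-minimal covers of size $r$.*

*Proof.* Fix a goal $\Gamma$ and a set $I$ of $r\le 2d$ rows. Let $\mathcal T$ be the family of minimal covers whose set of rows is $I$. We show, by downward induction on $|T'|$, that a pattern $T'$ with rows in $I$ is contained in at most $(r-|T'|)!$ members of $\mathcal T$. This is clear for $|T'|=r$.

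Let $T'$ be a proper subset of a member of $\mathcal T$, and let $I'$ be the set of rows of $I$ that $T'$ does not use. By minimality, $D\vee T'\notin\Delta$ for some $D\in\Gamma$. Apply the contrapositive of $(\ast)$ to the clause (A2) of each row $i\in I'$ in turn. This yields columns $j_i$ such that

$$D'=D\vee T'\vee\bigvee_{i\in I'}\neg x_{i,j_i}\notin\Delta.$$

Suppose that some $T\in\mathcal T$ contains $T'$ and none of the atoms $x_{i,j_i}$. Starting from $D\vee T\in\Delta$, resolution with (A3) replaces each $x_{i,j}\in T\setminus T'$ by $\neg x_{i,j_i}$. All resolvents are narrow, so $D'\in\Delta$, a contradiction.

Hence every member of $\mathcal T$ that contains $T'$ contains one of the $r-|T'|$ patterns $T'\cup\{x_{i,j_i}\}$. This completes the induction. Taking $T'=\emptyset$ and summing over $I$ gives the bound $\binom nr r!\le n^r$. ∎

*Proof of Theorem 3.* Choose $\theta:[n]\to[m]$ uniformly at random, and let $X_\theta=\{x_{i,\theta(i)}\mid i\in[n]\}$. A pattern of size $r$ lies in $X_\theta$ with probability $n^{-2r}$. Lemma 7 gives two bounds.

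* The probability that $X_\theta$ contains a minimal cover of size greater than $d$ of some goal is at most $\nu\sum_{r>d}n^{-r}\le\nu n^{-d}<1/2$.
* The probability that $X_\theta$ contains a nonempty minimal cover of the goal $\{\bot\}$ is at most $\sum_{r\ge1}n^{-r}\le1/2$.

Fix $\theta$ for which neither event occurs. Call a goal *reached* if it has a cover inside $X_\theta$. A reached goal then has such a cover of size at most $d$.

Let $L=\{a\}\cup\{\neg x\mid x\in X_\theta\}$. This is the negation of a clause (A5), so $\emptyset$ is $L$-refuted by Lemma 6. We show by induction that $\{\overline K\}$ is reached for every $L$-refuted set $K$.

*Case (R1).* If $K$ contains a complementary pair or $\neg a$, then $\overline K$ is a weakening of a clause of $F''$, and $\emptyset$ is a cover. If $K$ contains some $x\in X_\theta$, then $\{x\}$ is a cover.

*Case (R2).* The cover of the smaller set serves by weakening.

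*Case (R3).* Let $E=u_1\vee\dots\vee u_e$. The empty goal $\Gamma(K,E,0)$ is reached. Suppose that $\Gamma(K,E,h-1)$ is reached. The goal $\{\overline K\vee\overline{u_h}\}$ is reached by the induction hypothesis. Take covers of these two goals inside $X_\theta$, each of size at most $d$. Their union is a pattern inside $X_\theta$ that covers $\Gamma(K,E,h)$. Thus $\Gamma(K,E,e)$ is reached, and by $(\ast)$ its cover also covers $\{\overline K\}$.

It follows that $\{\bot\}$ has a minimal cover inside $X_\theta$. By the choice of $\theta$ this cover is empty, which means that $\bot\in\Delta$. ∎

### 5.4 Proof of Theorem 4

For a finite set $\Theta$ of pigeons, the pigeonhole formula $PHP^\Theta_n$ has the clauses $\bigvee_{i\in[n]}q_{\theta,i}$ for $\theta\in\Theta$, and the *hole clauses* $\neg q_{\theta,i}\vee\neg q_{\theta',i}$ for $\theta\ne\theta'$ and $i\in[n]$. We use the following theorem of Razborov (2003): *for any number of pigeons greater than $n$, every resolution refutation of $PHP^\Theta_n$ has size $2^{\Omega(n^{1/3})}$.* He proves this even when clauses are added that keep each pigeon in at most one hole.

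*Proof of Theorem 4.* Take a refutation of $\mathit{cnfcomp}(\Pi_n)$ of size $S$. Let $\Theta$ be the set of maps whose clauses (A5) occur in it, so that $|\Theta|\le S$. For a clause $D$ and a row $i$, define

$$W_i(D)=\{j\in[m]\mid x_{i,j}\in D,\text{ or }\neg x_{i,j'}\in D\text{ for some }j'\ne j\}.$$

Call $D$ *trivial* if $a\in D$ or $W_i(D)=[m]$ for some $i$. For nontrivial $D$, let

$$D^\circ=\bigvee\{q_{\theta,i}\mid\theta\in\Theta,\ i\in[n],\ \theta(i)\in W_i(D)\}.$$

We derive $D^\circ$ from $PHP^\Theta_n$ for each nontrivial clause $D$ of the refutation in turn.

The clauses (A1)–(A4) and the axioms $y\vee\neg y$ are trivial. For the clause (A5) of $\theta$, the clause $D^\circ$ is a weakening of $\bigvee_iq_{\theta,i}$. If $D$ is a weakening of $E$, then $E$ is nontrivial and $E^\circ\subseteq D^\circ$. The same holds if $D$ is a resolvent on $a$ and $E$ is the premise with $\neg a$.

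Now let $D$ be the resolvent of $E_1\ni x_{i,j}$ and $E_2\ni\neg x_{i,j}$. For rows $i'\ne i$, both $W_{i'}(E_1)$ and $W_{i'}(E_2)$ lie in $W_{i'}(D)$. For row $i$ we have

$$W_i(E_1)\subseteq W_i(D)\cup\{j\},\qquad W_i(E_2)\subseteq W_i(D)\cup([m]\setminus\{j\}).$$

In particular, $W_i(E_1)\cap W_i(E_2)\subseteq W_i(D)$.

*Case 1: one premise is trivial.* Its set $W_i$ must be $[m]$. Then the other premise $E$ has $W_i(E)\subseteq W_i(D)$. So $E$ is nontrivial and $E^\circ\subseteq D^\circ$.

*Case 2: both premises are nontrivial.* Let $Q_1=\{q_{\theta,i}\mid\theta(i)=j\}$ and $Q_2=\{q_{\theta,i}\mid\theta(i)\ne j\}$. Weakening gives $D^\circ\vee Q_1$ and $D^\circ\vee Q_2$. For each $q\in Q_1$, resolve $D^\circ\vee Q_2$ with hole clauses to obtain $D^\circ\vee\neg q$. Resolving these clauses with $D^\circ\vee Q_1$ gives $D^\circ$. This takes $O(S^2)$ steps.

The empty clause is nontrivial and $\bot^\circ=\bot$. So $PHP^\Theta_n$ has a refutation of size $O(S^3)$, and in particular $|\Theta|>n$. Razborov's theorem gives $S\geq2^{\Omega(n^{1/3})}$. ∎

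## 6 Conclusions, Future and Related Work

We have examined whether the correspondence between DLV and a clausal solver needs an exponential clausification. For the minimum number of backtracks it does not, and the correspondence extends to GNT and to the hybrids of the three solvers. For resolution it does, as long as the clausification detects conflicts by unit propagation or by small search trees.

Three questions remain. The formula $\Phi$ is meant for comparing solvers and is too large for practical use, and we do not know the least polynomial degree possible in Corollary 1. We do not know whether the factor $\log(b+2)$ in Theorem 3 is needed when $b$ is polynomial. Our results also leave open the case of a template with backjumping across the layers but no learning.

**Related work.** Giunchiglia et al. (2008) relate the search spaces of CMODELS, SMODELS, and DLV on tight programs. Anger et al. (2006) and Gebser and Schaub (2013) prove that branching on bodies can give exponential savings. Järvisalo et al. (2005) and Järvisalo and Junttila (2009) prove similar separations for the gate variables of circuits, without and with learning. Abío and Stuckey (2012) exploit the benefit that the variables of a decomposition can bring to learning. Hertel et al. (2007) classify encodings by their effect on proof complexity. The separations in these works concern given encodings, whereas Theorem 3 applies to all encodings that detect conflicts.

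Bessiere et al. (2009) show that a propagator has a polynomial-size clausification exactly when it has polynomial-size monotone circuits. Theorem 1 adds that the clausification can preserve the minimum size of search trees. Two of its ingredients have precedents in Liberatore (2006): pairing a literal with a companion to block unit propagation, and deriving a flag once all atoms are assigned. The idea of making auxiliary atoms remember which literal caused them comes from the pebbling formulas of Ben-Sasson et al. (2004).

Lemma 6 is a form of the size–width argument for trees of Ben-Sasson and Wigderson (2001). Gwynne and Kullmann (2014) connect such bounds on encodings with monotone circuits. The rest of the proof of Theorem 3 adapts the approximation method of Razborov (1985) and Alon and Boppana (1987). Here the closure steps of that method are resolution inferences, so it yields an upper bound on proof size. The translation into positive clauses in the proof of Theorem 4 follows Buss and Pitassi (1998), and the hardness itself comes from Razborov (2003).
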